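\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\err}{\mathrm{err}}

\title{A Short Proof of Coverage for\\ Error-quantified Conformal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error-quantified Conformal Inference (ECI) calibrates prediction sets for time
series by adding a smooth correction to online gradient descent. Its main
guarantee bounds the averaged miscoverage error for arbitrary bounded scores
and arbitrary learning rates. The existing analysis treats the correction as a
perturbation, which widens the range of the thresholds and leaves a gap in the
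proof. We give a proof of a few lines that needs no auxiliary result. Either
the bound is trivial, or the correction merely averages the threshold with the
observed score and does not widen the range at all. The resulting bound is
sharper than the original and needs one assumption fewer. A companion guarantee
for a fixed learning rate $\eta$ is false as printed. We prove a corrected
version by a single induction. For thresholds projected onto $[0,\infty)$, it
contains the printed claim for all $\eta\le2$, and we show that this claim
fails for each $\eta>2$.
\end{abstract}

\section{Introduction}

Time series are rarely exchangeable, so the classical guarantee of conformal
inference \citep{vovk} does not apply to them. Online conformal methods aim
instead to keep the observed frequency of miscoverage near a level $\alpha$,
whatever the data. They raise a threshold after a miss and lower it after a
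covered step \citep{gibbs}. In \emph{Error-quantified Conformal Inference}
(ECI), due to \citet{wu}, the update also contains an \emph{error
quantification} (EQ) term, which depends on how far the score fell from the
threshold.

\citet{wu} state two guarantees. Their Theorem~1 limits the misses in short
windows when the learning rate is large and fixed. Their Theorem~2 bounds the
averaged miscoverage error for any learning rates. We regard the second as the
main theorem, since it alone is two-sided and it alone applies to the adaptive
rates with which ECI is run. Its proof first confines the thresholds to an
enlarged interval, then bounds the EQ term on that interval, and finally
carries the EQ term through a double sum. The enlarged interval is too long to
give the constant in the statement.

In this paper we observe that no enlargement is needed. Whenever the theorem
says anything, the EQ term moves the threshold toward the score without passing
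it. Our contributions are as follows.
\begin{itemize}
\item We prove the main theorem from this observation and one summation by
parts (Theorem~\ref{thm:main}; the whole proof is Appendix~\ref{app:main}).
The uniform bound $\lambda$ on the EQ term, on which the original argument
rests, disappears from both the hypotheses and the conclusion.
\item We prove a fixed-rate guarantee without any upper bound on the thresholds
(Theorem~\ref{thm:fixed}). This is a corrected statement. The printed one
cannot be proved, as it fails for $\alpha=0.1$, a sigmoid and constant scores.
\item We show by examples that the restrictions we place on the printed
statements cannot be omitted.
\end{itemize}

\section{Background and problem setup}

\subsection{Conformal inference for sequential data}

\citet{gibbs} proved long-term coverage by showing that the iterates are
bounded and then telescoping. \citet{pid} applied the method to online gradient
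descent (OGD) on the threshold itself. \citet[Lemma~1 and Theorem~2]{abb}
allowed arbitrary learning rates. The invariant interval and the summation by
parts that we use are theirs. \citet{geq} place results of this kind in the
general framework of gradient equilibrium.

Closest to our work is the analysis of \citet{wu}, which adapts that of
\citet{abb} to ECI. Later work on related updates keeps its form.
\citet{dupuy} change the smoothing function and state a fixed-rate guarantee
under a similar condition. \citet[Proposition~4.3 and Theorem~4.6]{du} add a
second feedback term, enlarge the interval by the size of the feedback, and
accept a larger constant. We know of no earlier proof of the ECI bound with its
stated constant. Appendix~\ref{app:compare} compares the arguments in detail.

\subsection{Problem setup}

At time $t$ we output $\hat C_t=\{y:S_t(X_t,y)\le q_t\}$, where $S_t$ is a
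non-conformity score function, and then observe $s_t=S_t(X_t,Y_t)$. Put
$\err_t=\mathbf 1\{Y_t\notin\hat C_t\}=\mathbf 1\{s_t>q_t\}$. Step $t$ is a
\emph{miss} if $\err_t=1$ and is \emph{covered} otherwise. Fix
$\alpha\in(0,1)$, learning rates $\eta_t>0$, and a smooth approximation $f$ of
$\mathbf 1\{x>0\}$. The ECI update is
\begin{equation}\label{eq:eci}
q_{t+1}=q_t+\eta_t(\err_t-\alpha+g_t),\qquad g_t=(s_t-q_t)f'(s_t-q_t),
\end{equation}
and $g_t$ is the EQ term. In the proof of their fixed-rate result, \citet{wu}
replace this by the projected update
\begin{equation}\label{eq:proj}
q_{t+1}=\max\{0,\ q_t+\eta(\err_t-\alpha+g_t)\}.
\end{equation}
All arguments below concern one realized sequence, so the scores and learning
rates may depend on the past in any way. With $\eta_0^{-1}=0$ and $M_0=0$, write
\[
\Delta_t=\eta_t^{-1}-\eta_{t-1}^{-1},\qquad
\|\Delta_{1:T}\|_1=\sum_{t=1}^T|\Delta_t|,\qquad
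M_T=\max_{1\le t\le T}\eta_t,\qquad
\bar\alpha=\max\{\alpha,1-\alpha\}.
\]

\section{Error quantification without overshooting}

\subsection{The EQ term as an averaging step}

Setting $\theta_t=\eta_tf'(s_t-q_t)$ turns \eqref{eq:eci} into
\begin{equation}\label{eq:avg}
q_{t+1}=q_t+\theta_t(s_t-q_t)+\eta_t(\err_t-\alpha).
\end{equation}
If $\theta_t\in[0,1]$, then ECI replaces $q_t$ by a weighted average of $q_t$
and $s_t$ and adds the OGD increment. This is a form of the familiar fact that
a short gradient step does not overshoot. It seems to require small learning
rates, which the theorem does not assume. But if some learning rate is large
enough to allow $\theta_t>1$, then the bound to be proved exceeds the largest
possible error. The restriction therefore costs nothing.

\subsection{Distribution-free coverage guarantees}

We use two assumptions. The proofs are in Appendix~\ref{app:proofs}.

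\begin{assumption}\label{as:B}
For some $B>0$, the initial threshold $q_1$ and all scores $s_t$ lie in $[0,B]$.
\end{assumption}

\begin{assumption}\label{as:f}
For some $c>0$, we have $0\le f'(x)\le c$ for all $x\in\mathbb R$.
\end{assumption}

Both come from \citet{wu}, where the condition on $q_1$ appears in
Proposition~1. The sign of $f'$ is a standing convention there, described in
their Section~3.1 and used in their proofs. Section~\ref{sec:ext} shows that it
can be dropped. They also assume that $|xf'(x)|\le\lambda$ for all $x$, which
we do not.

We begin with a fixed learning rate.

\begin{theorem}\label{thm:fixed}
Let $N=\lfloor1/\alpha\rfloor$ and suppose that
\begin{equation}\label{eq:cond}
\frac B\eta+\frac{(N-1)c\eta}{2}\le\frac1N.
\end{equation}
Under Assumptions~\ref{as:B} and~\ref{as:f}, the projected update
\eqref{eq:proj} satisfies, for every $T\ge0$,
\begin{equation}\label{eq:window}
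\frac1N\sum_{t=T+1}^{T+N}\err_t\le\frac1N.
\end{equation}
\end{theorem}

Theorem~1 of \citet{wu} asserts \eqref{eq:window} under the conditions
\begin{equation}\label{eq:wucond}
\eta>2NB,\qquad c<\frac{\min\{\eta,N^2\}}{2N^2D},\qquad
\text{where } D=B+(1-\alpha+\lambda)\eta.
\end{equation}
Since $D>(1-1/N)\eta$, these make the left side of \eqref{eq:cond} smaller than
$1/(2N)+\min\{\eta,N^2\}/(4N)$. For the projected update, their assertion thus
follows whenever $\eta\le2$. It follows for every $\eta$ if the numerator
$\min\{\eta,N^2\}$ is changed to $2$. Without that change it fails for each
$\eta>2$ (Example~\ref{ex:sharp}).

We now state the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:B} and~\ref{as:f}, for any positive learning rates
and every $T\ge2$, the ECI update \eqref{eq:eci} satisfies
\begin{equation}\label{eq:main}
\bigg|\frac1T\sum_{t=1}^T(\err_t-\alpha)\bigg|
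\le\frac{(B+M_{T-1})\|\Delta_{1:T}\|_1}{T}+c\,(B+\bar\alpha M_{T-1}).
\end{equation}
\end{theorem}

Theorem~2 of \citet{wu} is the inequality
\begin{equation}\label{eq:wumain}
\bigg|\frac1T\sum_{t=1}^T(\err_t-\alpha)\bigg|
\le\frac{(B+M_{T-1})\|\Delta_{1:T}\|_1}{T}
+c\,\big[B+(1-\alpha+\lambda)M_{T-1}\big].
\end{equation}
Their proof tacitly takes $\alpha\le1/2$. In that range \eqref{eq:main} is
\eqref{eq:wumain} with $\lambda$ improved to $0$. More generally,
\eqref{eq:main} implies \eqref{eq:wumain} whenever $\alpha\le(1+\lambda)/2$.
For $T=1$, or for $\alpha$ close to $1$, inequality \eqref{eq:wumain} can fail
(Examples~\ref{ex:T} and~\ref{ex:alpha}).

\subsection{Extended versions}\label{sec:ext}

A one-sided form of the same argument needs no information on the sign of the
EQ term.

\begin{proposition}\label{prop:ext}
Theorems~\ref{thm:fixed} and~\ref{thm:main} remain true if, in place of
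Assumption~\ref{as:f}, the $g_t$ are arbitrary real numbers with
$|g_t|\le c|s_t-q_t|$.
\end{proposition}

This includes every $f$ with $|f'|\le c$, monotone or not, and hence the most
literal reading of the assumption on $f$ in \citet{wu}. It also includes their
variant ECI-cutoff, which sets $g_t$ to zero when $|s_t-q_t|$ is small.

\section{Counterexamples}\label{sec:examples}

\subsection{Setup}

This section explains why our statements differ from the printed ones. The
proofs do not depend on it. The sigmoid $\sigma(z)=1/(1+e^{-z})$ has
$\sigma'(z)=1/(2+2\cosh z)\le1/(4+z^2)$. Hence $f(x)=\sigma(4cx)$ satisfies
$0\le f'\le c$ and $|xf'(x)|\le1/4$. Unless stated otherwise, we use this $f$,
with $\lambda=1/4$ and $q_1=0$.

\subsection{Results for a fixed learning rate}

\begin{example}[Constant scores]\label{ex:const}
Take $\alpha=0.1$, $B=1$, $\eta=100$, $c=1/400$ and $s_t\equiv1$. Conditions
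\eqref{eq:wucond} read $100>20$ and $c<1/232$, so they hold. In terms of
$w_t=(q_t-1)/100$, a miss means $w_t<0$, and \eqref{eq:eci} becomes
\[
w_{t+1}=(1-\sigma'(w_t))\,w_t+\mathbf 1\{w_t<0\}-0.1.
\]
A miss gives $w_{t+1}\le0.9$. If $0\le w_t\le0.9$, then $\sigma'(w_t)>1/5$ and
$w_{t+1}\le0.8w_t-0.1$. As long as the steps after a miss are covered, the
successive values of $w$ are therefore at most
\[
0.9,\quad0.62,\quad0.396,\quad0.2168,\quad0.07344,\quad-0.04.
\]
So at most five covered steps follow each miss. Projection only raises values
below $-0.01$ to $-0.01$ and does not affect this conclusion. For both updates
\eqref{eq:window} fails, and the long-term miscoverage is at least
$1/6>\alpha$.
\end{example}

\begin{example}[Every $\eta>2$]\label{ex:sharp}
Fix $\eta>2$. Choose $1<\kappa<\min\{2,\eta/2\}$ and $1-\kappa/2<b<1/2$. For a
large integer $N$, set
\[
\alpha=1/N,\qquad B=b\eta/N,\qquad\lambda=1/(2N),\qquad\theta=c\eta=\kappa/N^2.
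\]
Then $D<\eta$ and $cD<\kappa/N^2<\eta/(2N^2)$, so \eqref{eq:wucond} holds once
$N^2\ge\eta$. Let $f$ be a smooth distribution function with $f'=c$ on
$[-\eta,\eta]$ and $f'(x)\le\min\{c,\lambda/|x|\}$ everywhere. One exists for
large $N$, because $c\eta<\lambda$, $2c\eta<1$, and $\lambda/|x|$ is not
integrable at infinity.

Run \eqref{eq:proj} with $s_2=s_{N+1}=B$ and all other scores zero. Then
$q_2=0$ and step $2$ is a miss. The numbers $x_j=q_{j+2}/\eta$ satisfy
\[
x_1=1-1/N+\theta b/N\le1,\qquad
x_{j+1}=\max\{0,(1-\theta)x_j-1/N\}\quad(1\le j\le N-2).
\]
Suppose that step $N+1$ is covered, that is, $Nx_{N-1}\ge b$. Then none of
$x_1,\dots,x_{N-1}$ is zero, each drop is at least $1/N$, and so
$x_j\ge(N-1-j)/N$. Summing the recursion gives
\[
Nx_{N-1}=1+\theta b-N\theta\sum_{j=1}^{N-2}x_j
\le1+\theta b-\frac{\theta(N-1)(N-2)}2.
\]
The right side tends to $1-\kappa/2<b$, a contradiction for large $N$. Thus
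steps $2$ and $N+1$ are both misses, and \eqref{eq:window} fails.
\end{example}

\begin{example}[No projection]\label{ex:noproj}
Take $\alpha=1/2$, $\eta=1$, $B=1/5$ and $c=1/20$. Both \eqref{eq:cond} and
\eqref{eq:wucond} hold. With scores $0,0,B$, update \eqref{eq:eci} gives
$q_2=-1/2$ and $q_3\le1/40$. Steps $2$ and $3$ are misses, so
Theorem~\ref{thm:fixed} needs the projection.
\end{example}

\subsection{Results for the averaged error}

\begin{example}[$T=1$]\label{ex:T}
If $s_1=B$, then \eqref{eq:wumain} at $T=1$ reads $1-\alpha\le B/\eta_1+cB$.
This is false for small $B$.
\end{example}

\begin{example}[$\alpha$ close to $1$]\label{ex:alpha}
Take $\alpha=0.99$, $B=c=0.01$, $\eta_t\equiv1$ and $s_t\equiv0$. The proof of
Theorem~\ref{thm:main} gives $q_t\ge-0.99$, so $z_t=1-q_t$ lies in $(1,2)$ at
each miss. Since $f'\ge0.0099$ on $[0,1]$, a miss gives
\[
z_{t+1}=z_t-0.01-f'(-q_t)(z_t-1)\le(1-0.0099)z_t.
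\]
As $2(1-0.0099)^{71}<2e^{-0.7}<1$, there are never $72$ misses in a row. The
left side of \eqref{eq:wumain} therefore has lower limit at least
$1/72-0.01>0.0038$, while the right side tends to $0.0027$.
\end{example}

\section{Conclusion}

Whenever the coverage bound for ECI is informative, the EQ term is an averaging
step and the thresholds stay in the same interval as for OGD. This gives a
short proof of the bound, with a better constant and fewer assumptions. For a
fixed learning rate, the averaging also contracts the threshold between misses
at a rate of up to $c\eta$. This product is the quantity that a guarantee on
short windows has to control.

\begin{thebibliography}{9}

\bibitem[Angelopoulos et~al.(2023)]{pid}
A.~N. Angelopoulos, E.~J. Cand\`es, and R.~J. Tibshirani.
Conformal PID control for time series prediction.
In \emph{Advances in Neural Information Processing Systems}, 2023.

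\bibitem[Angelopoulos et~al.(2024)]{abb}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates.
Online conformal prediction with decaying step sizes.
In \emph{International Conference on Machine Learning}, 2024. arXiv:2402.01139.

\bibitem[Angelopoulos et~al.(2025)]{geq}
A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani.
Gradient equilibrium in online learning: Theory and applications.
arXiv:2501.08330, 2025.

\bibitem[Du et~al.(2026)]{du}
S.~Du, L.~Luo, and U.~Aickelin.
Dynamic dual-feedback conformal inference for time series forecasting.
arXiv:2610.26987, 2026.

\bibitem[Dupuy et~al.(2025)]{dupuy}
T.~Dupuy, B.~Xu, S.~Perrey, J.~Montmain, and A.~Imoussaten.
Relevance-aware thresholding in online conformal prediction for time series.
arXiv:2510.02809, 2025.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs}
I.~Gibbs and E.~J. Cand\`es.
Adaptive conformal inference under distribution shift.
In \emph{Advances in Neural Information Processing Systems}, 2021.

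\bibitem[Vovk et~al.(2005)]{vovk}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Wu et~al.(2025)]{wu}
J.~Wu, D.~Hu, Y.~Bao, S.-T. Xia, and C.~Zou.
Error-quantified conformal inference for time series.
In \emph{International Conference on Learning Representations}, 2025.
arXiv:2502.00818.

\end{thebibliography}

\appendix

\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{proof}
The case $N=1$ is trivial. For $N\ge2$, condition \eqref{eq:cond} gives
$\theta:=c\eta\le1$ and $B\le\eta/N$. Define
\[
y_1=1-\frac1N-\frac\theta N,\qquad
y_{j+1}=y_j-\frac1N-\theta\,\frac{N-j}N\quad(1\le j\le N-2).
\]
Then $y_j\le(N-j)/N$, and the $y_j$ decrease to
$y_{N-1}=1/N-\theta(N-1)/2\ge B/\eta$.

Let step $t$ be a miss. We show that $q_{t+j}\ge\eta y_j$ for $1\le j\le N-1$.
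Since $\eta y_j\ge B$, these $N-1$ steps are then covered, which proves
\eqref{eq:window}. From $0\le q_t<s_t\le B$ we get
$q_{t+1}\ge\eta(1-\alpha)-\theta B\ge\eta y_1$. If $q_{t+j}\ge\eta y_j$ with
$j\le N-2$, then step $t+j$ is covered and $g_{t+j}\ge-cq_{t+j}$. Hence
\[
q_{t+j+1}\ge(1-\theta)q_{t+j}-\eta/N
\ge\eta\,(y_j-\theta y_j-1/N)\ge\eta y_{j+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $M=M_{T-1}$. The left side of \eqref{eq:main} is at most $\bar\alpha$, so
we may assume $cM\le1$. It does not involve $\eta_T$, so we may also assume
$\eta_T=\eta_{T-1}$, which minimizes the right side. Then $\eta_t\le M$ and
$\theta_t=\eta_tf'(s_t-q_t)\in[0,1]$ for all $t\le T$.

The numbers $s_t-q_t$ and $\err_t-\alpha$ never have opposite signs. So by
\eqref{eq:avg}, $q_{t+1}$ lies between $q_t$ and $s_t+\eta_t(\err_t-\alpha)$.
The interval $[-\alpha M,\,B+(1-\alpha)M]$ contains the latter point and $q_1$,
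and hence contains $q_1,\dots,q_{T+1}$. By \eqref{eq:eci} and summation by parts,
\[
\sum_{t=1}^T(\err_t-\alpha)
=\sum_{t=1}^T\frac{q_{t+1}-q_t}{\eta_t}-\sum_{t=1}^Tg_t
=\sum_{t=1}^T\Delta_t\,(q_{T+1}-q_t)-\sum_{t=1}^Tg_t .
\]
Here $|q_{T+1}-q_t|\le B+M$ and $|g_t|\le c|s_t-q_t|\le c(B+\bar\alpha M)$,
which gives \eqref{eq:main}.
\end{proof}

\section{Proof of the extended versions}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Appendix~\ref{app:fixed} used nothing about $g_t$ beyond
$|g_t|\le c|s_t-q_t|$, so only Theorem~\ref{thm:main} remains. As before,
assume $\eta_t\le M=M_{T-1}$ for $t\le T$. Put $\gamma=c(B+\bar\alpha M)$ and
$U=B+(1-\alpha)M$.

About $\err_t\in\{0,1\}$ we use only that $s_t\ge q_t$ when $\err_t=1$ and
$s_t\le q_t$ when $\err_t=0$. This property, the update and the hypotheses are
preserved by the reflection
\[
(q_t,s_t,\err_t,\alpha,g_t)\mapsto(B-q_t,\,B-s_t,\,1-\err_t,\,1-\alpha,\,-g_t),
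\]
which fixes $\gamma$ and negates $\err_t-\alpha$. It is therefore enough to prove
\begin{equation}\label{eq:onesided}
\sum_{t=1}^T(\err_t-\alpha-\gamma)\le(B+M)\|\Delta_{1:T}\|_1 .
\end{equation}
This is trivial if $\gamma\ge1-\alpha$. So assume $\gamma<1-\alpha$, which
forces $cM<1$.

Let $p_t=\min\{q_t,U\}$. Starting from $p_1\ge0$, we show inductively for
$t\le T$ that
\[
p_{t+1}\ge-\alpha M\qquad\text{and}\qquad
p_{t+1}\ge p_t+\eta_t(\err_t-\alpha-\gamma).
\]
It suffices to find $z\le\min\{q_{t+1},U\}$ that is at least both right sides.
\begin{itemize}
\item If $\err_t=1$, then $-\alpha M\le p_t=q_t\le s_t\le B$, so
$|g_t|\le\gamma$. Take $z=p_t+\eta_t(1-\alpha-\gamma)$. Then $z\le q_{t+1}$ and
$p_t\le z\le U$.
\item If $\err_t=0$, then $0\le p_t\le q_t$ and $g_t\ge-cq_t$. Take
$z=(1-c\eta_t)p_t-\alpha\eta_t$. Since $c\eta_t<1$, we have $z\le q_{t+1}$ and
$-\alpha M\le z\le U$. Since $cp_t\le cU\le\gamma$, we have
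$z\ge p_t-\eta_t(\alpha+\gamma)$.
\end{itemize}
The left side of \eqref{eq:onesided} is thus at most
$\sum_{t=1}^T(p_{t+1}-p_t)/\eta_t=\sum_{t=1}^T\Delta_t(p_{T+1}-p_t)$. All of
$p_1,\dots,p_{T+1}$ lie in $[-\alpha M,U]$, which has length $B+M$, and
\eqref{eq:onesided} follows.
\end{proof}

\section{More details on existing proofs}\label{app:compare}

\textbf{Arbitrary learning rates.}
The proof of \citet{wu} has three parts. Their Proposition~1 is a two-case
induction which shows that
\[
-(\alpha+\lambda)M_{t-1}\le q_t\le B+(1-\alpha+\lambda)M_{t-1}.
\]
Their Proposition~2 deduces a bound on $g_t$, using $\alpha\le1/2$. The final
part expands the error as a double sum, splits off the EQ terms, and collapses
their double sum again. It then uses $|q_{T+1}-q_t|\le B+M_{T-1}$, although
their Proposition~1 supplies only an interval of length $B+(1+2\lambda)M_T$.
That route therefore proves a weaker inequality than \eqref{eq:wumain}.

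Appendix~\ref{app:main} keeps the summation by parts of \citet{abb}. It
replaces the rest by the remark that $q_{t+1}$ lies between two points of a
fixed interval. Misses and covered steps are handled together, $\lambda$ never
enters, and the EQ term stays outside the summation by parts. The interval has
exactly the length that the stated constant requires.

\medskip\noindent
\textbf{Fixed learning rate.}
The plan of following the threshold for $N-1$ steps after a miss is due to
\citet{wu}. They carry it out using both of their propositions. In the
induction they bound $c\eta\sum_{i=1}^{k-1}(s_{t+i}-q_{t+i})$ below by
$-c(k-1)D$. This loses a factor $\eta$, which accounts for
Examples~\ref{ex:const} and~\ref{ex:sharp}. Appendix~\ref{app:fixed} needs
neither proposition, because the map $q\mapsto(1-c\eta)q$ is nondecreasing and
so a lower bound on the threshold propagates by itself.

\end{document}
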